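\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\XXX}{\mathbf{X}}
\newcommand{\kkk}{\mathbf{k}}
\newcommand{\ccc}{\mathbf{c}}
\newcommand{\bbbr}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Competing with wild prediction rules by polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit on-line square-loss regression in which the benchmark class
  is a Banach function space with modulus of convexity
  at least $(\epsilon/2)^p/p$.
  Vovk showed that a single prediction algorithm has average regret
  $O((\|D\|+1)N^{-1/p})$ against every rule $D$ in the class,
  for every number $N$ of examples.
  We give a self-contained proof of his theorem that takes about a page.
  The idea is to run the Hilbert-space algorithm
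  with the polarization formula in place of the missing inner product.
  The predictions are given in closed form,
  the only tools are the triangle inequality and Young's inequality,
  and the constant in the bound drops from $40$ to $20$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that bounded labels $y_n$ of objects $x_n$
are to be predicted one after another,
and that we want our average square loss to be almost as small
as that of any prediction rule $D$ in a function space $\FFF$.
If $\FFF$ is a Hilbert space with a bounded reproducing kernel,
an excess loss of $O((\|D\|+1)N^{-1/2})$ after $N$ rounds
can be guaranteed \cite{vovk-rkhs}.
This has a very short proof, based on the K29 algorithm
of defensive forecasting \cite{vts}
(see \cite{perdomo-recht}, \S\S3--6, for a recent exposition).
One expands the squared norm of a sum of residuals
and chooses each prediction to make the cross term non-positive,
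as in Blackwell's approachability theorem \cite{blackwell}.

To cover rougher prediction rules,
such as those in the Sobolev spaces $W^{s,p}([0,1])$ with $1/p<s<1/2$,
Vovk \cite{vovk-wild} extended the result to uniformly convex Banach spaces,
with $N^{-1/p}$ in place of $N^{-1/2}$.
His proof is much longer.
It passes to the modulus of smoothness of the dual space $\FFF^*$
by Lindenstrauss's formula \cite{lindenstrauss},
transfers smoothness to $\bbbr\oplus\FFF^*$
using Figiel's estimates \cite{figiel},
and compares three moduli of smoothness, building on Bana\'s \cite{banas}.
These results are then used to analyze an algorithm, BBK29,
that solves a non-linear equation on each round.

Several later methods give related bounds.
The Aggregating Algorithm handles Banach lattices
when the objects are known in advance,
with regret quadratic in $\|D\|$ \cite{zck}.
Entropy methods \cite{vovk-entropy,rakhlin-sridharan}
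rest on different assumptions about the class.
Mirror descent attains the rate $N^{-1/p}$ on a ball of known radius
\cite{sridharan-tewari,sst}.
To deduce Vovk's theorem from it, one must also
turn the assumption on the modulus of convexity
into a uniformly convex regularizer
and add a mechanism for adapting to $\|D\|$.
General parameter-free methods \cite{fkms,cutkosky-orabona}
adapt at the price of a logarithmic factor.
One could instead aggregate over radii
or use the reduction of \cite{farina-perdomo},
but either is a further layer on top of a Banach-space learner and its analysis.

In this paper we show that the short Hilbert-space proof
works in Banach spaces almost unchanged.
Where K29 uses an inner product, we use
\begin{equation}\label{eq:polar}
  [S,T]:=\frac{\|S+T\|^2-\|S-T\|^2}{4}.
\end{equation}
This expression is bilinear only in inner product spaces \cite{jvn},
but the proof does not need bilinearity.
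It needs only an upper bound on $\|S+rT\|^2$ that is affine in $r\in[-1,1]$,
and Lemma~\ref{lem:expansion} in \S\ref{sec:geometry}
provides one with slope $2[S,T]$.
The theorem follows in \S\ref{sec:proof}.

Several ingredients are borrowed.
The two sums that we control, and the way they bound the regret,
are Vovk's \cite{vovk-rkhs,vovk-wild}.
The first display in the proof of Lemma~\ref{lem:expansion}
is the standard argument for one half of Lindenstrauss's formula.
Predicting from the values of a potential at two extreme outcomes
is an old device \cite{cover,rss}, and BBK29 uses a form of it.
What we believe to be new is the use of (\ref{eq:polar}) in K29
and the proof that results.
That proof does not rely on any of the cited results.

\section{Main result}
\label{sec:main}

Fix a non-empty set $\XXX$ and a constant $Y>0$.
Two players, each seeing the other's moves, interact as follows.

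\begin{tabbing}
  \qquad\=\quad\=\kill
  \>FOR $n=1,2,\dots$:\\
  \>\>Reality reveals an object $x_n\in\XXX$.\\
  \>\>Predictor chooses a prediction $\mu_n\in\bbbr$.\\
  \>\>Reality reveals the label $y_n\in[-Y,Y]$.\\
  \>END FOR.
\end{tabbing}

\subsection*{Main theorem}

Let $\FFF$ be a Banach space of real-valued functions on $\XXX$,
with pointwise operations.
We write $\|\cdot\|$ for the norms of both $\FFF$ and $\FFF^*$.
As in \cite{vovk-wild}, it is a standing assumption
that the evaluation functionals $\kkk_x:f\mapsto f(x)$ are uniformly bounded:
\[
  \ccc_{\FFF}:=\sup_{x\in\XXX}\|\kkk_x\|<\infty.
\]
The modulus of convexity $\delta_{\FFF}(\epsilon)$
is the infimum of $1-\|u+v\|/2$
over unit vectors $u,v\in\FFF$ with $\|u-v\|=\epsilon$.

\begin{theorem}[\cite{vovk-wild}, Theorem 1]\label{thm:main}
  Let $p\in[2,\infty)$ and suppose that
  \begin{equation}\label{eq:condition}
    \delta_{\FFF}(\epsilon)\ge(\epsilon/2)^p/p,
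    \qquad 0<\epsilon\le2.
  \end{equation}
  Then Predictor has a strategy with $\mu_n\in[-Y,Y]$ that ensures,
  for every $N\ge1$ and every $D\in\FFF$,
  \begin{multline}\label{eq:main}
    \frac1N\sum_{n=1}^N(y_n-\mu_n)^2
    \le
    \frac1N\sum_{n=1}^N(y_n-D(x_n))^2\\
    +40Y\sqrt{\ccc_{\FFF}^2+1}\,\bigl(\|D\|+Y\bigr)N^{-1/p}.
  \end{multline}
\end{theorem}

\subsection*{A sharper form}

From now on we assume (\ref{eq:condition})
and define $q\in(1,2]$ by $1/p+1/q=1$.
For any positive constant $c\ge\ccc_{\FFF}$
we will construct a strategy that ensures, for all $N$ and $D$,
\begin{multline}\label{eq:sharp}
  \left|
    \sum_{n=1}^N(y_n-\mu_n)^2
    +\sum_{n=1}^N(\mu_n-D(x_n))^2
    -\sum_{n=1}^N(y_n-D(x_n))^2
  \right|\\
  \le
  4Y\bigl(c\|D\|+Y\bigr)(5N)^{1/q}.
\end{multline}
To obtain (\ref{eq:main}), take $c:=\sqrt{\ccc_{\FFF}^2+1}\ge1$,
drop the absolute value and the middle sum, and divide by $N$.
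The constant that results is $4\times5^{1/q}<20$;
the best constant given in \cite{vovk-wild} is $4\times8.68^{1/q}$.
Inequality (\ref{eq:sharp}) also contains the two-sided version of the theorem
(\cite{vovk-leading}, Proposition~3).

\section{A little geometry of Banach spaces}
\label{sec:geometry}

The following lemma is our substitute for expanding a square.
We use the notation (\ref{eq:polar}) and the convention $0^0=1$.

\begin{lemma}\label{lem:expansion}
  If $S,T\in\FFF^*$, $\|T\|\le1$, and $r\in[-1,1]$, then
  \[
    \|S+rT\|^2\le\|S\|^2+2r[S,T]+2\|S\|^{2-q}+2.
  \]
\end{lemma}

\begin{proof}
  Put $s:=\|S\|$ and define $m$ and $d$ by $\|S\pm T\|=m\pm d$,
  so that $[S,T]=md$.
  Both $m+d$ and $m-d$ are within $1$ of $s$,
  hence $|m-s|\le1$ and $|d|\le1$.

  Suppose $s>0$.
  For unit vectors $u,v\in\FFF$ and $t:=\|u-v\|/2$,
  condition (\ref{eq:condition}) gives $\|u+v\|/2\le1-t^p/p$.
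  Together with Young's inequality $t/s\le t^p/p+s^{-q}/q$, this yields
  \begin{align*}
    \frac{(S+T)(u)+(S-T)(v)}{2}
    &=S\Bigl(\frac{u+v}{2}\Bigr)+T\Bigl(\frac{u-v}{2}\Bigr)\\
    &\le s(1-t^p/p)+t
    \le s+s^{1-q}.
  \end{align*}
  The supremum of the left-hand side over $u$ and $v$ is $m$.
  Thus $s(m-s)\le s^{2-q}$, which is also true when $s=0$, and so
  \begin{equation}\label{eq:mean}
    m^2=s^2+2s(m-s)+(m-s)^2\le s^2+2s^{2-q}+1.
  \end{equation}
  By the triangle inequality,
  \[
    \|S+rT\|\le\frac{1+r}{2}\|S+T\|+\frac{1-r}{2}\|S-T\|=m+rd.
  \]
  Squaring gives $\|S+rT\|^2\le m^2+2r[S,T]+1$,
  and (\ref{eq:mean}) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

It suffices to prove (\ref{eq:sharp}) for $Y=c=1$:
divide the labels, the predictions, and $D$ by $Y$,
and multiply the norm of $\FFF$ by $c$,
which does not change $\delta_{\FFF}$.
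In this section, therefore, $|y_n|\le1$ and $\|\kkk_x\|\le1$.

\subsection*{The polarized K29 algorithm}

The algorithm maintains a functional $S_n\in\FFF^*$ and a number $a_n$,
starting from $S_0:=0$ and $a_0:=0$.
We set $\sign0:=1$.

\begin{tabbing}
  \qquad\=\quad\=\kill
  \>FOR $n=1,2,\dots$:\\
  \>\>Given $x_n$, compute $b_n:=[S_{n-1},\kkk_{x_n}]$.\\
  \>\>Predict $\mu_n:=b_n/a_{n-1}$ if $|b_n|<a_{n-1}$,
      and $\mu_n:=\sign b_n$ otherwise.\\
  \>\>Given $y_n$, put $r_n:=(y_n-\mu_n)/2$.\\
  \>\>Update $S_n:=S_{n-1}+r_n\kkk_{x_n}$ and $a_n:=a_{n-1}-r_n\mu_n$.\\
  \>END FOR.
\end{tabbing}

\noindent
Clearly $|\mu_n|\le1$ and $|r_n|\le1$.
Whatever the label is,
\begin{equation}\label{eq:cross}
  2r_n(b_n-a_{n-1}\mu_n)\le0.
\end{equation}
Indeed, the left-hand side is zero if $|b_n|<a_{n-1}$,
and otherwise it equals $(y_n\mu_n-1)(|b_n|-a_{n-1})\le0$.

\begin{theorem}\label{thm:K29}
  For every $N\ge1$, both $\|S_N\|$ and $|a_N|$ are at most $(5N)^{1/q}$.
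\end{theorem}

\begin{proof}
  Let $V_n:=\|S_n\|^2+a_n^2$.
  Lemma~\ref{lem:expansion} and the ordinary expansion of a square give
  \begin{align*}
    \|S_n\|^2&\le\|S_{n-1}\|^2+2r_nb_n+2\|S_{n-1}\|^{2-q}+2,\\
    a_n^2&\le a_{n-1}^2-2r_na_{n-1}\mu_n+1.
  \end{align*}
  Let $M:=\max(1,V_1,\dots,V_N)^{1/2}$.
  Adding the two inequalities and using (\ref{eq:cross}), we obtain
  \[
    V_n-V_{n-1}\le2\|S_{n-1}\|^{2-q}+3\le5M^{2-q},
    \qquad n=1,\dots,N.
  \]
  Since $V_0=0$, none of $1,V_1,\dots,V_N$ exceeds $5NM^{2-q}$.
  Hence $M^2\le5NM^{2-q}$, that is, $M\le(5N)^{1/q}$.
\end{proof}

\subsection*{Proof proper}

The expression inside the absolute value in (\ref{eq:sharp}) equals
\[
  2\sum_{n=1}^N(y_n-\mu_n)(D(x_n)-\mu_n)
  =4\bigl(S_N(D)+a_N\bigr).
\]
By Theorem~\ref{thm:K29},
its absolute value is at most $4(\|D\|+1)(5N)^{1/q}$.
This proves (\ref{eq:sharp}), and with it Theorem~\ref{thm:main}.
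\qed

\section{Kernel form of the algorithm}
\label{sec:kernel}

We finish by writing the algorithm in the original units.
On round $n$ put
\begin{align*}
  R_n&:=\sum_{i<n}(y_i-\mu_i)\kkk_{x_i},
  \qquad
  A_n:=8c^2\sum_{i<n}\mu_i(\mu_i-y_i),\\
  B_n&:=\|R_n+2Y\kkk_{x_n}\|^2-\|R_n-2Y\kkk_{x_n}\|^2.
\end{align*}
The strategy that ensures (\ref{eq:sharp}) is
\[
  \mu_n:=
  \begin{cases}
    YB_n/A_n&\text{if }|B_n|<A_n,\\
    Y\sign B_n&\text{otherwise}.
  \end{cases}
\]
It does not involve $p$, $N$, or $\|D\|$.
Like BBK29, it accesses $\FFF$ through the norms
of finite linear combinations of evaluation functionals,
which Vovk calls the Banach kernel of $\FFF$.
It needs two such norms per round.

This form shows why most of the geometry of \cite{vovk-wild} has disappeared.
BBK29 searches for a prediction at which the two extreme labels
lead to points of equal norm in $\bbbr\oplus\FFF^*$.
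The chord between these points moves with the prediction,
and the current state need not be its midpoint;
this is the source of the non-linear equation and of the auxiliary moduli.
Our chord, from $R_n-2Y\kkk_{x_n}$ to $R_n+2Y\kkk_{x_n}$,
is centered at $R_n$ and contains $R_{n+1}$
for every prediction in $[-Y,Y]$ and every label,
so the equation for $\mu_n$ is linear.
And since the two squares in $V_n$ are expanded separately,
the smoothness of the direct sum is never needed.

\end{document}
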